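# Convergence Curves of Krylov Subspace Solutions of Regularized Nonconvex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmon and Duchi proved sublinear and linear error bounds for Krylov subspace solutions of the trust-region and cubic-regularized problems. Their bounds are tight at any one prescribed iteration. We prove an inequality for the whole error sequence that yields both rates and shows that the logarithmic cost of nonconvexity is shared among all iterations. In particular, the square roots of the normalized errors have sum $O(1+\log\kappa)$, where $\kappa$ is the condition number, and sum $O(\log d)$ after randomization in dimension $d$. Matching lower bounds determine, up to a constant factor, which error curves a single trust-region instance can force in the sublinear regime.

## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric and possibly indefinite, let $b\in\mathbb R^d$, and put $f(x)=\frac12x^TAx+b^Tx$. Each step of a trust-region or cubic-regularized Newton method [4, 6] calls for one of the problems

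$$\min_{\|x\|\le R}f(x)\qquad\text{and}\qquad\min_x\ f(x)+\frac\rho3\|x\|^3.\tag{1}$$

In high dimension, the standard solver [12] uses the Lanczos process to minimize over $\mathcal K_t(A,b)=\operatorname{span}\{b,Ab,\dots,A^{t-1}b\}$.

For the trust-region problem, let $x_\star$ be a solution, $\lambda_\star$ its Lagrange multiplier, and $x_t$ a solution restricted to $\mathcal K_t(A,b)$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $A$, and $u_{\min}$ a unit eigenvector for $\lambda_{\min}$. Define

$$L=\lambda_{\max}-\lambda_{\min},\qquad \epsilon_t=\frac{2(f(x_t)-f(x_\star))}{L\|x_\star\|^2},\qquad \tau=\frac{\|b\|}{|u_{\min}^Tb|},\qquad \kappa=\frac{\lambda_{\max}+\lambda_\star}{\lambda_{\min}+\lambda_\star}.$$

The main theorem of Carmon and Duchi [2] states that

$$\epsilon_t\le\frac{8+\mathbb 1_{\{\lambda_{\min}<0\}}\log^2(2\tau)}{(t-\frac12)^2}\tag{2}$$

and

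$$f(x_t)-f(x_\star)\le36\,[f(0)-f(x_\star)]\,e^{-4t/\sqrt\kappa}.\tag{3}$$

Their matching lower bounds use a different instance for each $t$. This leaves open how slowly the method can converge over a whole run on one instance.

We answer that question. We show that, for a parameter $\chi\le\min\{\tau,\kappa\}$ and all integers $1=t_0<t_1<\dots<t_m$,

$$\prod_{j=1}^m\cosh\Big(2(t_j-t_{j-1})\sqrt{\epsilon_{t_j}}\Big)\le29\chi.\tag{4}$$

A single factor of this product already improves (2) for nonconvex problems. The full product gives

$$\sum_{t\le N}\sqrt{\epsilon_t}\le2+\log(58\chi)+\log N,$$

whereas summing (2) gives the *product* of $\log\tau$ and $\log N$. Since (2) is tight at each $t$, no refinement of its constants could give this conclusion.

**Related work.** Zhang, Shen and Li [22] first proved a linear rate for the trust-region problem. The bounds (2) and (3) appear in [2] and again in [3]. Gould and Simoncini [13], Jia and Wang [16], and Feng and Wu [11] give further estimates for the objective, residual, multiplier and solution. For eigenvalue problems, the rate $t^{-2}\log^2d$ is due to Kuczyński and Woźniakowski [17] and was refined by Urschel [21]. Lower bounds for randomized matrix-vector algorithms appear in [5, 9, 19]. These estimates treat one iteration count, or one target accuracy, at a time.

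For convex objectives, suitable accelerated gradient methods satisfy a bound on $\sum_t t\epsilon_t$ [1, 20], so summability in the convex case is not new. Greenbaum, Pták and Strakoš [14] studied which curves GMRES can follow.

Our results go beyond this work in three ways.

1. We bound the errors of all iterations jointly for nonconvex problems. To our knowledge, this is new even for the Lanczos eigenvalue method.
2. Our inequality can be started at any iteration. Its right side is then governed by the residual of a positive definite linear system on the given instance.
3. Our lower bounds hold at all iterations of one instance, and allow the shape of the error curve to be prescribed. One of them applies to every randomized algorithm.

**Paper organization.** Section 2 treats the trust-region problem, including the hard case. Section 3 covers cubic regularization, and Section 4 states the lower bounds. The supplement contains the remaining proofs.

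**Notation.** We assume exact arithmetic and exclude the trivial cases $L=0$ and $x_\star=0$. We write $\mathcal K_t=\mathcal K_t(A,b)$, $\mathcal K_0=\{0\}$ and $A_0=A-\lambda_{\min}I$. The letter $C$ denotes a numerical constant, and $T_n$ is the Chebyshev polynomial of the first kind.

## 2 The trust-region problem

A feasible point $x_\star$ is optimal exactly when [6, Ch. 7]

$$(A+\lambda_\star I)x_\star=-b,\qquad\lambda_\star\ge\max\{0,-\lambda_{\min}\},\qquad\lambda_\star(R-\|x_\star\|)=0$$

for some $\lambda_\star$. Put $\mu=\lambda_{\min}+\lambda_\star$ and $H=A_0+\mu I$, so that $Hx_\star=-b$ and $\kappa=1+L/\mu$. When $\mu>0$, define

$$r_k=\min_{y\in\mathcal K_k}\frac{\|Hy+b\|}{\mu\|x_\star\|},\qquad\chi=r_0=\frac{\|b\|}{\mu\|x_\star\|}.$$

Thus $r_k$ is the scaled residual of $k$ steps of MINRES on $Hx=-b$. Since $b=-Hx_\star$ and $|u_{\min}^Tb|\le\mu\|x_\star\|$, we have $1\le\chi\le\min\{\tau,\kappa\}$.

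The sequence $\epsilon_t$ is nonincreasing. For $b\ne0$, the point $-\|x_\star\|b/\|b\|$ shows that $\epsilon_1\le1$.

### 2.1 Main result

**Theorem 1.** *If $\mu>0$, then for all integers $1\le t_0<t_1<\dots<t_m$,*

$$\prod_{j=1}^m\cosh^2\Big(2(t_j-t_{j-1})\sqrt{\epsilon_{t_j}}\Big)\le1+840\,r_{t_0-1}^2.\tag{5}$$

*If $\lambda_{\min}\ge0$, then for any $\mu\ge0$ and all integers $0\le t_0<\dots<t_m$,*

$$\sum_{j=1}^m(t_j-t_{j-1})^2\epsilon_{t_j}\le\frac{\pi^2}{16}.\tag{6}$$

Taking $t_0=1$ gives (4), because $1+840\chi^2\le(29\chi)^2$. Taking $m=1$ gives rates for a single iteration.

**Corollary 2.** *If $\mu>0$, then*

$$\epsilon_t\le\frac{\log^2(58\chi)}{4(t-1)^2}\quad(t\ge2),\qquad\quad\epsilon_t\le\frac C\kappa\,e^{-4t/\sqrt\kappa}\quad(t\ge4\sqrt\kappa).$$

Together with (6) and $\epsilon_t\le1$, the first bound implies (2), including its constants. The second bound implies (3) up to a numerical constant. Our constant there is much larger than 36, but the prefactor $f(0)-f(x_\star)$ is replaced by $\frac12\mu\|x_\star\|^2$, which is never larger and can be arbitrarily smaller.

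The main new consequences come from taking many factors.

**Corollary 3.** *Let $\mu>0$. For all integers $s,N\ge1$ and every $q>1$,*

$$\sum_{t\ge2s}\min\{\sqrt{\epsilon_t},\,t\epsilon_t\}\le2\log\Big(1+840\min\{\chi,\kappa/s^2\}^2\Big),\tag{7}$$

$$\sum_{t=1}^N\sqrt{\epsilon_t}\le2+\frac q2\Big[\log(58\chi)+\frac{\log N}{\log_2q}\Big],\tag{8}$$

$$\sum_{t=1}^\infty\sqrt{\epsilon_t}\le\frac32\log\kappa+C.\tag{9}$$

Section A.2 proves both corollaries and the comparisons with (2) and (3).

For an illustration, take $t_j=2^j$ in (4). For any $a\ge1$, at most $3\log(29\chi)/a$ of the iterations $t=2,4,8,\dots$ can have $\epsilon_t\ge a^2/t^2$. So a fixed instance stays within a constant factor of the nonconvex bound (2) for only a bounded number of doublings of $t$.

### 2.2 Proof sketch

As in [2, 15], we approximately solve a convex problem, then restore the norm by moving along an approximate eigenvector. The new step is to charge both errors to the window of iterations between $s$ and $t$.

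For the convex error, we write $x_\star$ in the Lanczos basis and cut it off smoothly across the window. The cost involves only the coordinates in that window. For the eigenvector error, we use that a poor eigenvector approximation at time $t$ forces $r_k$ to fall quickly throughout the window.

These two charges telescope. The quantity $\log r_k$ can fall without bound, but once $r_k<1$ there is little norm left to restore. A potential that is logarithmic for large $r_k$ and quadratic for small $r_k$ covers both regimes.

### 2.3 Building blocks

Define

$$G(y)=(y-x_\star)^TH(y-x_\star)+\mu(\|x_\star\|^2-\|y\|^2).$$

Expanding and using $Hx_\star=-b$ gives

$$2(f(y)-f(x_\star))=G(y)-\lambda_{\min}(\|x_\star\|^2-\|y\|^2).\tag{10}$$

For $v\ne0$, we also use two quantities in $[0,1]$:

$$D_s=\frac{\operatorname{dist}(x_\star,\mathcal K_s)^2}{\|x_\star\|^2},\qquad\theta_t(v)=\min_{z\in\mathcal K_t(A,v),\ \|z\|=1}\frac{z^TA_0z}{L}.$$

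The following lemmas allow $\mu=0$.

**Lemma 1 (Restoring the norm).** *If $\|y\|\le\|x_\star\|$ and $\|z\|=1$, then some $x\in y+\mathbb Rz$ satisfies $\|x\|=\|x_\star\|$ and*

$$2(f(x)-f(x_\star))\le G(y)+(z^TA_0z)(\|x_\star\|^2-\|y\|^2).$$

**Lemma 2 (Localization).** *There is a nonincreasing sequence $W_s$, with $0\le W_s\le D_s$, such that for all $0\le s<t$ some $y\in\mathcal K_t$ satisfies*

$$\frac{G(y)}{L\|x_\star\|^2}\le\frac{\pi^2(W_s-W_t)}{16(t-s)^2},\qquad0\le\|x_\star\|^2-\|y\|^2\le D_s\|x_\star\|^2.$$

**Lemma 3 (Ritz values and residuals).** *For $v\ne0$ and $\sigma\ge0$, let $\varrho_k$ be the minimum of $\|p(A_0+\sigma I)v\|$ over polynomials of degree at most $k$ with $p(0)=1$. Then, for $0\le j\le k\le t-1$,*

$$\varrho_k\le\varrho_j\big/\cosh\big(2(k-j)\sqrt{\theta_t(v)}\big).$$

The proofs are in Section A.1. Lemma 1 refines the norm adjustment in [2]. Lemma 2 applies the IMS localization formula for Schrödinger operators [7] to the Lanczos matrix. Lemma 3 is the classical Chebyshev estimate for the compression of $A$ to the Krylov subspace. Royer, O'Neill and Wright [18] use the same principle to detect negative curvature.

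### 2.4 Proof of Theorem 1

**The convex bound.** If $\lambda_{\min}\ge0$, then (10) and Lemma 2 give $(t-s)^2\epsilon_t\le\frac{\pi^2}{16}(W_s-W_t)$. Summing over the windows and using $W_0\le1$ proves (6).

**One window.** Now let $\mu>0$ and write $\theta_t=\theta_t(b)$. Apply Lemma 1 to the point $y$ of Lemma 2 and a vector $z\in\mathcal K_t$ attaining $\theta_t$. This gives

$$\epsilon_t\le\frac{\pi^2(W_s-W_t)}{16(t-s)^2}+\theta_tD_s\qquad(0\le s<t).\tag{11}$$

Since $\|Hy+b\|\ge\mu\|y-x_\star\|$ for every $y$, we have $D_k\le\min\{1,r_k^2\}$. Lemma 3, with $v=b$ and $\sigma=\mu$, applies to the sequence $r_k$.

Fix $1\le s<t$ and put

$$n=t-s,\qquad\omega=2n\sqrt{\theta_t},\qquad\Delta=\frac{\pi^2}4(W_s-W_t),\qquad\zeta=\frac{26\,r_{s-1}^2}{\cosh^2\omega}.$$

We claim that

$$4n^2\epsilon_t\le\Delta+\min\{1,\zeta\}\,\omega^2.\tag{12}$$

By (11), $4n^2\epsilon_t\le\Delta+D_s\omega^2$. This proves (12) when $\zeta\ge1$. It also proves (12) when $\omega\le1$, since then $D_s\le r_{s-1}^2\le\zeta$.

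In the remaining case, $\omega>1$ and $\zeta<1$, we use a shorter window. Let $n'=\lceil n/\omega\rceil$ and $s'=t-n'$, so that $s\le s'\le t-1$. As $s'-(s-1)\ge n-n/\omega$, Lemma 3 gives

$$r_{s'}\le\frac{r_{s-1}}{\cosh(\omega-1)}\le\frac{e\,r_{s-1}}{\cosh\omega}.$$

Apply (11) with $s'$ in place of $s$, and use $W_{s'}\le D_{s'}\le r_{s'}^2$ and $n/n'\le\omega$:

$$4n^2\epsilon_t\le\Big(\frac{\pi^2}4+1\Big)\omega^2r_{s'}^2\le\Big(\frac{\pi^2}4+1\Big)e^2\,\frac{\omega^2r_{s-1}^2}{\cosh^2\omega}\le\zeta\omega^2.$$

The last step uses $(1+\pi^2/4)e^2<26$. This proves (12).

**The potential.** Let $F(u)=u$ for $0\le u\le1$ and $F(u)=1+\log u$ for $u\ge1$. We next show that

$$\log\cosh^2\big(\sqrt{\min\{1,\zeta\}}\,\omega\big)\le F(\zeta\cosh^2\omega)-F(\zeta).\tag{13}$$

For $\zeta\ge1$ this is an equality. For $\zeta<1$, convexity of $\sinh$ on $[0,\infty)$ bounds the left side by

$$\log(1+\zeta\sinh^2\omega)=\int_\zeta^{\zeta\cosh^2\omega}\frac{du}{1+u-\zeta}.$$

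The integrand is at most $\min\{1,1/u\}=F'(u)$, so (13) follows.

The function $u\mapsto\log\cosh^2\sqrt u$ is increasing and 1-Lipschitz, since its derivative is $\tanh(\sqrt u)/\sqrt u$. Lemma 3 also gives $\zeta\ge26r_{t-1}^2$. Combining these facts with (12) and (13) yields

$$\log\cosh^2\big(2(t-s)\sqrt{\epsilon_t}\big)\le\Phi_s-\Phi_t,\qquad\text{where }\ \Phi_s=\frac{\pi^2}4W_s+F(26r_{s-1}^2)\ge0.$$

Summing over the windows bounds the product in (5) by $e^{\Phi_{t_0}}$.

Finally, write $r=r_{t_0-1}$, so that $W_{t_0}\le\min\{1,r^2\}$. If $26r^2\ge1$, then $e^{\Phi_{t_0}}\le26e^{1+\pi^2/4}r^2\le840r^2$. Otherwise $\Phi_{t_0}\le29r^2<1.2$, and the inequality $e^u\le1+2u$ on $[0,1.2]$ gives $e^{\Phi_{t_0}}\le1+58r^2$. ∎

### 2.5 Randomization and the hard case

When $\mu=0$, the points $x_t$ need not approach a solution. We use the remedy from [2]: draw $v$ uniformly from the unit sphere, and minimize over the feasible part of $\mathcal K_t(A,b)+\mathcal K_t(A,v)$. This costs $2t$ matrix-vector products. Let $\hat\epsilon_t$ be the resulting error, normalized like $\epsilon_t$.

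The guarantee in [2] bounds $\sup_t t\sqrt{\hat\epsilon_t}$ by $O(\log(d/\delta))$. For a nonincreasing sequence this supremum is at most $\sum_t\sqrt{\hat\epsilon_t}$. We show that the sum obeys a bound of the same order.

**Corollary 4.** *For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{t=1}^\infty\sqrt{\hat\epsilon_t}\le4+\log\frac{d^{3/2}}\delta.$$

*Proof.* With probability at least $1-\delta$ we have $|u_{\min}^Tv|\ge\delta/\sqrt d$ [2, proof of Corollary 2]. Assume this event. Lemmas 1 and 2, with $z\in\mathcal K_t(A,v)$, give

$$\hat\epsilon_t\le\frac{\pi^2(W_s-W_t)}{16(t-s)^2}+\theta_t(v).\tag{14}$$

Apply Lemma 3 with $\sigma=0$. Here $\varrho_0=1$ and $\varrho_k\ge|u_{\min}^Tv|$ for all $k$. The Lipschitz property used above gives, for $1\le s<t$,

$$\log\cosh^2\big(2(t-s)\sqrt{\hat\epsilon_t}\big)\le\frac{\pi^2}4(W_s-W_t)+2\log\frac{\varrho_{s-1}}{\varrho_{t-1}}.$$

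Hence $\hat\epsilon_t$ satisfies (4) with $29\chi$ replaced by $e^{\pi^2/8}\sqrt d/\delta\le3.5\sqrt d/\delta$.

The sequence $\hat\epsilon_t$ is nonincreasing and at most 1; if $b=0$, use the point $\|x_\star\|v$. It vanishes for $t\ge d$ by (14), because $\theta_d(v)=0$ and the construction in Lemma 2 has $W_{d-1}=0$. The proof of (8) uses only (4), monotonicity and the bound 1. With $q=2$ and $N=d$, it bounds the sum by $2+\log(7\sqrt d/\delta)+\log d$. ∎

To express this in terms of iteration counts, let $n(\epsilon)$ be the number of $t\ge1$ with $\hat\epsilon_t>\epsilon$. Then

$$\int_0^1\sqrt\epsilon\,n(\epsilon)\,\frac{d\epsilon}\epsilon=2\sum_t\sqrt{\hat\epsilon_t}.$$

If $\epsilon$ is log-uniform on $[1/d,1]$, the mean of $\sqrt\epsilon\,n(\epsilon)$ is therefore at most $3+(8+2\log\frac1\delta)/\log d$. Thus on every instance, for fixed $\delta$, most of these accuracies are reached in $O(\epsilon^{-1/2})$ iterations, with no factor $\log d$.

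## 3 The cubic-regularized problem

Let $x_\star\ne0$ minimize $f_\rho(x)=f(x)+\frac\rho3\|x\|^3$. Then $A+\rho\|x_\star\|I$ is positive semidefinite and maps $x_\star$ to $-b$ [4, Theorem 3.1]. So $x_\star$ also solves the trust-region problem with $R=\|x_\star\|$ and $\lambda_\star=\rho R$. As observed in [2], every $x$ with $\|x\|\le R$ satisfies

$$f_\rho(x)-f_\rho(x_\star)\le f(x)-f(x_\star).$$

Over any subspace, the cubic error is therefore at most the trust-region error. The left sides of all our upper bounds increase with the errors. Consequently, Theorem 1 and Corollaries 2–4 hold for cubic regularization, with $f_\rho$ in place of $f$ and $\lambda_\star=\rho\|x_\star\|$.

## 4 Lower bounds

We now prescribe a curve and construct one trust-region instance whose errors stay above it. Throughout this section, fix

$$\tfrac1{16}\ge\bar\epsilon_1\ge\dots\ge\bar\epsilon_N>0,\qquad\Sigma_s=\sum_{t=s}^N\min\{\sqrt{\bar\epsilon_t},\,t\bar\epsilon_t\}.$$

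The proofs are in Section B.

**Theorem 5.** *There are instances in dimension $N+1$ with the following properties.*

*(I) One instance has $\epsilon_t\ge\bar\epsilon_t/2$ for all $t\le N$, and*

$$\chi\le\tau\le3e^{5\Sigma_1},\qquad\kappa\le26N\sum_{s=1}^Ne^{9\Sigma_s}.$$

*(II) For each $\eta\in(0,1)$, one instance has $\epsilon_t\ge(1-\eta)\bar\epsilon_t$ for all $t\le N$, and*

$$\log\chi\le\log\tau\le\tfrac12\log2+\sum_{t=1}^N\operatorname{artanh}\big(2\sqrt{\bar\epsilon_t}\big).$$

Part (I) is a converse to (7). Fix $X\ge1$, consider the instances with $\chi\le4X$ and $\kappa\le86N^2$, and consider the condition

$$\Sigma_s\le K\big(1+\min\{\log X,\ \log(N/s)\}\big)\qquad\text{for all }s\le N.\tag{15}$$

By (7), applied at $\lfloor s/2\rfloor$, and by $\epsilon_1\le1$, the errors of every such instance satisfy (15) with a numerical constant $K$. Conversely, if $\bar\epsilon$ satisfies (15) with $K=1/18$, then the instance in part (I) belongs to this class, since $\sum_{s\le N}\sqrt{N/s}\le2N$.

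Multiplying a curve by $c\le1$ multiplies each $\Sigma_s$ by at most $\sqrt c$. Hence, up to a constant factor in the error, *condition (15) is necessary and sufficient for a curve to lie below the errors of a single instance in the class*. This characterizes the sublinear regime $t\lesssim\sqrt\kappa$. We do not claim a converse at later iterations.

Part (II) concerns the leading constant. When $\log N=o(\log\chi)$, letting $q\to1$ slowly in (8) gives

$$\sum_{t\le N}\sqrt{\epsilon_t}\le\big(\tfrac12+o(1)\big)\log\chi.$$

By part (II), the constant $\frac12$ is optimal for every shape of curve as $\bar\epsilon_1\to0$.

Our last result is a converse to Corollary 4. It applies to any adaptive, possibly randomized algorithm that accesses $A$ through matrix-vector products. The algorithm reports a feasible point before its first product and after each product.

**Theorem 6.** *Let $d\ge400N^2\exp(5\sum_{t\le N}\sqrt{\bar\epsilon_t})$. There is a distribution over instances in $\mathbb R^d$ such that, for every algorithm, the following holds with probability at least $1-e^{-4N}$. For all $t\le N$, the point reported after $t-1$ products has normalized error at least $\bar\epsilon_t/5$.*

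The hypothesis holds whenever $N\le d^{1/4}$ and $\sum_t\sqrt{\bar\epsilon_t}\le\frac15\log(\sqrt d/400)$. For large $d$ and such horizons, the curves that can be forced on all randomized algorithms are thus, up to constants, exactly those with $\sum_t\sqrt{\bar\epsilon_t}\lesssim\log d$.

# Supplementary material

## A Proofs from Section 2

### A.1 Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Consider

$$\psi(\alpha)=G(y+\alpha z)+(z^TA_0z)(\|x_\star\|^2-\|y+\alpha z\|^2).$$

The coefficient of $\alpha^2$ is $z^THz-\mu-z^TA_0z=0$, so $\psi$ is affine. The equation $\|y+\alpha z\|=\|x_\star\|$ has roots $\alpha_-\le0\le\alpha_+$, and at one of them $\psi(\alpha)\le\psi(0)$. At either root, (10) gives $\psi(\alpha)=2(f(y+\alpha z)-f(x_\star))$. ∎

**Proof of Lemma 2.** Let $q_1,\dots,q_\ell$ be the orthonormal Lanczos basis of $\mathcal K_d$, which is empty if $b=0$. The matrix $J_{kl}=q_k^THq_l$ is tridiagonal and has spectrum in $[\mu,\mu+L]$.

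Write $x_\star=\sum_k\xi_kq_k+x^\perp$ with $x^\perp\perp\mathcal K_d$. Both $\mathcal K_d$ and its orthogonal complement are invariant under $H$. Therefore $(J\xi)_k=0$ for $k\ge2$, and $Hx^\perp=0$. In particular, $\mu x^\perp=0$.

Put $c_k=-J_{k,k+1}\xi_k\xi_{k+1}$ for $1\le k<\ell$, and $c_k=0$ for $k\ge\ell$. For any real sequence $h$ with $h_1=0$,

$$\begin{aligned}\sum_{k,l}J_{kl}\,h_k\xi_k\,h_l\xi_l&=\sum_kh_k^2\xi_k(J\xi)_k-\frac12\sum_{k,l}J_{kl}\xi_k\xi_l(h_k-h_l)^2\\&=\sum_kc_k(h_{k+1}-h_k)^2.\end{aligned}\tag{16}$$

Taking $h_l=\mathbb 1_{\{l>k\}}$ shows that $c_k\ge0$. So the sequence

$$W_s=\frac4{L\|x_\star\|^2}\sum_{k>s}c_k$$

is nonnegative and nonincreasing, and $W_{d-1}=0$. Let $a_k=\xi_k\mathbb 1_{\{k>s\}}$ and $\tilde a_k=(-1)^ka_k$. Then

$$4\sum_{k>s}c_k=\tilde a^TJ\tilde a-a^TJa\le L\|a\|^2,$$

which gives $W_s\le D_s$.

Define angles by $\varphi_k=0$ for $k\le s+1$, by $\varphi_k=\pi/2$ for $k\ge t+1$, and by linear interpolation in between. Set

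$$y=\sum_k\cos(\varphi_k)\,\xi_kq_k\in\mathcal K_t.$$

Then $\|x_\star\|^2-\|y\|^2=\|x^\perp\|^2+\sum_k\xi_k^2\sin^2\varphi_k$, which lies in $[0,D_s\|x_\star\|^2]$.

The first term of $G(y)$ equals (16) with $h=1-\cos\varphi$. Since $J\succeq\mu I$ and $\mu x^\perp=0$, the second term is at most (16) with $h=\sin\varphi$. Adding the two,

$$G(y)\le\sum_kc_k\big|e^{i\varphi_{k+1}}-e^{i\varphi_k}\big|^2\le\frac{\pi^2}{4(t-s)^2}\sum_{k=s+1}^tc_k.$$

The last sum equals $L\|x_\star\|^2(W_s-W_t)/4$. ∎

**Proof of Lemma 3.** For $\theta\in[0,1]$, $\beta>0$ and $n\ge0$, there is a polynomial $P$ of degree at most $n$ with

$$P(0)=1,\qquad|P|\le1/\cosh(2n\sqrt\theta)\quad\text{on }[\theta\beta,\beta].\tag{17}$$

For $\theta<1$, rescale $T_n$ to this interval and use $T_n(\frac{1+\theta}{1-\theta})=\cosh(2n\operatorname{artanh}\sqrt\theta)$. For $\theta=1$, take $(1-\lambda/\beta)^n$.

Let $Q$ be the compression of $A_0+\sigma I$ to $\mathcal K_t(A,v)$. Then $p(Q)v=p(A_0+\sigma I)v$ whenever $\deg p\le t-1$. With $\theta=\theta_t(v)$ and $\beta=L+\sigma$, the spectrum of $Q$ lies in $[\sigma+L\theta,\beta]\subseteq[\theta\beta,\beta]$.

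Let $p$ attain $\varrho_j$, and take $P$ from (17) with $n=k-j$. Then

$$\varrho_k\le\|P(Q)p(Q)v\|\le\varrho_j/\cosh\big(2(k-j)\sqrt\theta\big).\qquad∎$$

### A.2 Proofs of Corollaries 2 and 3

We first bound the residuals. With $\beta=L+\mu$, the polynomial

$$p(\lambda)=\frac{\beta\,[1-T_n(1-2\lambda/\beta)]}{2n^2\lambda}$$

has degree $n-1$, and satisfies $p(0)=1$ and $|\lambda p(\lambda)|\le\beta/n^2$ on $[0,\beta]$. Multiply it by the polynomial (17) of degree $s-n$ with $\theta=1/\kappa$. Since $b=-Hx_\star$, we obtain

$$r_{s-1}\le\frac{\kappa}{n^2\cosh(2(s-n)/\sqrt\kappa)}\qquad(1\le n\le s).\tag{18}$$

**Proof of Corollary 2.** The first bound follows from (4) with $m=1$ and $\cosh a\ge e^a/2$.

For the second, let $n=\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$ and $s=t-n\ge n$. Then (18) gives $r_{s-1}\le2e^8e^{-2t/\sqrt\kappa}$. Inequality (5) with $t_0=s$ and $t_1=t$ gives $4n^2\epsilon_t\le840r_{s-1}^2$. ∎

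**Comparison with (2) and (3).** For convex problems, (6) gives $\epsilon_t\le\pi^2/(16t^2)$, which implies (2). For nonconvex problems with $t\le3$, the right side of (2) exceeds 1. For $t\ge4$, we have $(t-\frac12)^2/(t-1)^2\le49/36$, and Cauchy–Schwarz gives

$$\log^2(58\chi)\le\Big(1+\frac{\log^229}8\Big)\big(8+\log^2(2\tau)\big)\le2.5\big(8+\log^2(2\tau)\big).$$

Since $\frac{2.5}4\cdot\frac{49}{36}<1$, this proves (2).

For (3), use $L/\kappa\le\mu$ and $f(0)-f(x_\star)\ge\frac12x_\star^THx_\star\ge\frac12\mu\|x_\star\|^2$. When $t<4\sqrt\kappa$, (3) holds trivially with the constant $e^{16}$.

**Proof of Corollary 3.** For (7), put $\phi_t=\min\{\sqrt{\epsilon_t},t\epsilon_t\}$, $t_j=2^js$ and $a_j=t_j\sqrt{\epsilon_{t_j}}$. Because $\phi_t/t$ is nonincreasing,

$$\sum_{t=t_j}^{2t_j-1}\phi_t\le\tfrac32t_j\phi_{t_j}=\tfrac32\min\{a_j,a_j^2\}\le2\log\cosh^2a_j.$$

The last step uses $\log\cosh a\ge\min\{a,a^2\}\log\cosh1$, which holds because $\log\cosh a$ is convex in $a$ and concave in $a^2$. Sum over $j\ge1$ and apply (5). Finally, $r_{s-1}\le\min\{\chi,\kappa/s^2\}$ by monotonicity and (18).

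For (8), the index $t=1$ and the indices with $\sqrt{\epsilon_t}\le1/N$ contribute at most 2 in total. Group the other indices according to the integer $i\ge0$ with $q^{-i-1}<\sqrt{\epsilon_t}\le q^{-i}$. The nonempty groups are consecutive intervals $(t_{j-1},t_j]$ with $t_0=1$, and their number is $m\le1+\log_qN$. By (4) and $a\le\log\cosh a+\log2$, they contribute at most

$$q\sum_{j=1}^m(t_j-t_{j-1})\sqrt{\epsilon_{t_j}}\le\frac q2\big[\log(29\chi)+m\log2\big].$$

This proves (8).

For (9), apply (8) with $q=2$ and $N=\lceil4\sqrt\kappa\rceil$, and use $\chi\le\kappa$. By Corollary 2, the terms with $t>N$ sum to at most a numerical constant. ∎

## B Proofs of the lower bounds

### B.1 Eigenvector approximation on a weighted path

Take weights $w_1=1$ and $w_2,\dots,w_N>0$, and put $w_0=w_{N+1}=0$. Define

$$m_k=w_{k-1}+w_k,\qquad M_k=\sum_{j=1}^km_j,\qquad M=M_{N+1},\qquad Z=\sum_{k=1}^N\frac1{w_k}.$$

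Let $B$ be the normalized Laplacian of this path. It is the tridiagonal matrix of order $N+1$ given by

$$y^TBy=\sum_{k=1}^Nw_k(g_{k+1}-g_k)^2,\qquad g_k=y_k/\sqrt{m_k}.$$

Its extreme eigenvalues are 0 and 2, attained at $g_k=1$ and $g_k=(-1)^k$. The unit null vector $u$ has entries $\sqrt{m_k/M}$, so $u_1=M^{-1/2}$.

**Lemma 4.** *Let $t\le N$ and $h>0$, and suppose that $w_k\ge hM_k$ for all $k\le t$. Every $y$ supported on the first $t$ coordinates satisfies*

$$y^TBy\ge\max\{h^2/2,\ h/t\}\,\|y\|^2\qquad\text{and}\qquad y_1^2\le Z\,y^TBy.$$

*Proof.* We first follow the standard proof of the discrete Cheeger inequality [10]. Summation by parts and Cauchy–Schwarz give

$$\|y\|^2=\sum_{k\le t}M_k(g_k^2-g_{k+1}^2)\le\frac1h\sum_{k\le t}w_k|g_k-g_{k+1}|\,|g_k+g_{k+1}|\le\frac{\sqrt{2\,y^TBy}}h\,\|y\|.$$

This proves the bound $h^2/2$.

Since $g_{t+1}=0$, Cauchy–Schwarz also gives $g_k^2\le(y^TBy)\sum_{j=k}^t1/w_j$. The case $k=1$ is the bound on $y_1^2$. Multiplying by $m_k$ and summing gives

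$$\|y\|^2\le(y^TBy)\sum_{j\le t}\frac{M_j}{w_j}\le\frac th\,y^TBy.\qquad∎$$

### B.2 Proof of Theorem 5

**The construction.** Fix $\frac12\ge h_1\ge\dots\ge h_N>0$ and $\eta\in(0,1)$. Let

$$S_0=0,\qquad S_k=\prod_{j=2}^k\frac{1+h_j}{1-h_j}\quad(1\le k\le N),\qquad w_k=S_k-S_{k-1}.$$

Then $M_k=S_k+S_{k-1}$ for $k\le N$, and $M=2S_N$. Moreover $w_1=M_1$, and $w_k=h_kM_k$ for $2\le k\le N$. So Lemma 4 applies at each $t$ with $h=h_t$.

Take $A=B-I$, $R=1$ and $b=-\beta e_1$, where $\beta=2\eta/(Z\sqrt M)$. Then $L=2$ and $\tau=\sqrt M$. Since $\lambda_\star\ge1$, we also have $\|x_\star\|=1$. Comparison with $u$ gives $2f(x_\star)\le-1-2\beta/\tau$.

Any $y\in\mathcal K_t$ is supported on the first $t$ coordinates. For $t\le N$, Lemma 4 therefore gives

$$2\beta y_1\le\eta\,y^TBy+\beta^2Z/\eta=\eta\,y^TBy+2\beta/\tau.$$

It follows that $2(f(y)-f(x_\star))\ge(1-\eta)y^TBy+1-\|y\|^2$. Apply Lemma 4 again and minimize over $\|y\|\le1$ to get

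$$\epsilon_t\ge(1-\eta)\max\Big\{\frac{h_t^2}4,\ \frac{h_t}{2t}\Big\}.\tag{19}$$

Next, $\mu\ge|u^Tb|=2\eta/(ZM)$, so $\kappa\le1+ZM/\eta$. Using $w_s\ge h_sS_s$, we obtain

$$\tau^2=2\prod_{k=2}^N\frac{1+h_k}{1-h_k},\qquad\kappa\le1+\frac2\eta\sum_{s=1}^N\frac1{h_s}\prod_{k=s+1}^N\frac{1+h_k}{1-h_k}.\tag{20}$$

**Part (I).** Put $\phi_t=\min\{\sqrt{\bar\epsilon_t},t\bar\epsilon_t\}$, and choose

$$\eta=\frac12,\qquad h_k=\max\Big\{\frac1{2N},\ 2\max_{k\le t\le N}\phi_t\Big\}.$$

Then (19) gives $\epsilon_t\ge\frac12\max\{\phi_t^2,\phi_t/t\}=\bar\epsilon_t/2$.

Since $\phi_t/t$ is nonincreasing, $\phi_t-\phi_{t-1}\le\phi_t/t$. Hence $\max_{t\ge k}\phi_t\le\phi_k+\sum_{t>k}\phi_t/t$. Summing over $k\ge s$ gives

$$\sum_{k=s}^Nh_k\le\tfrac12+4\Sigma_s.$$

For $0\le h\le\frac12$ we have $\frac{1+h}{1-h}\le e^{2.2h}$. So (20) yields

$$\tau^2\le2e^{1.1+8.8\Sigma_1},\qquad\kappa\le1+8e^{1.1}N\sum_{s=1}^Ne^{8.8\Sigma_s},$$

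and these imply the stated bounds.

**Part (II).** Take $h_t=2\sqrt{\bar\epsilon_t}$ in (19) and (20). ∎

### B.3 Proof of Theorem 6

**The spectrum.** Let $h_k=2\sqrt{\bar\epsilon_k}$. We now use the increasing weights $w_1=1$ and $w_k=w_{k-1}\frac{1+h_k}{1-h_k}$ for $2\le k\le N$. They satisfy $w_k-w_{k-1}\ge h_km_k$ for $1\le k\le N$. Summing gives $w_k\ge h_kM_k$. Also,

$$M\le2Nw_N\le2N\exp\Big(4.4\sum_t\sqrt{\bar\epsilon_t}\Big)\le\frac d{200N}.$$

Let $\nu_0,\dots,\nu_N$ be the eigenvalues of $B$, and let $\pi_i$ be the squared first coordinate of the $i$th unit eigenvector. Lemma 4, applied to $y=p(B)e_1$, gives

$$\sum_i\pi_i\nu_i\,p(\nu_i)^2\ge2\bar\epsilon_t\sum_i\pi_i\,p(\nu_i)^2\qquad(\deg p<t\le N).\tag{21}$$

We claim that $\pi_i\ge1/M$, and use a classical monotonicity argument of Sonin type. Put $c=1-\nu_i$ and $\alpha_k=w_k/m_k\ge\frac12$ for $k\le N$. Since $B$ is irreducible and tridiagonal, we may scale its $i$th eigenvector so that $g_1=1$. Then $g_2=c$, and

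$$cg_k=\alpha_kg_{k+1}+(1-\alpha_k)g_{k-1}\qquad(2\le k\le N).$$

The quantities $E_k=g_k^2+g_{k+1}^2-2cg_kg_{k+1}$ therefore satisfy

$$E_k-E_{k-1}=(1-2\alpha_k)(g_{k+1}-g_{k-1})^2\le0.$$

So $(1-c^2)g_{k+1}^2\le E_k\le E_1=1-c^2$. This gives $|g_k|\le1$ for all $k$ when $|c|<1$. When $c=\pm1$, we have $|g_k|=1$. In both cases $\pi_i=1/\sum_km_kg_k^2\ge1/M$, as claimed.

**The distribution.** Round each $\pi_id$ up or down to an integer $d_i$, so that $\sum_id_i=d$. Then $d_i\ge200N$ and $d_i/(\pi_id)\in[0.995,1.005]$. Let $\Lambda$ be the diagonal matrix in which $\nu_i$ appears $d_i$ times. Take

$$A=U^T\Lambda U-I,\qquad b=0,\qquad R=1,$$

where $U$ is a Haar-distributed orthogonal matrix. A feasible point $x$ has normalized error

$$\tfrac12\big[(Ux)^T\Lambda(Ux)+1-\|x\|^2\big].\tag{22}$$

**Reduction to a block Krylov subspace.** We use the simulation idea of Chewi et al. [5], and give the short argument needed here. Fix the algorithm's internal randomness. Up to its $N$th report, it names fewer than $2N$ vectors, counting both queries and reported points. Let $\Gamma$ be a $d\times2N$ standard Gaussian matrix.

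We generate $U$ gradually. At each stage, $U$ has been revealed on the span $V$ of the vectors named or received so far. Conditionally on the past, its restriction to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. By invariance of Haar measure, this remains true after we reveal the image or preimage of a vector determined by the past.

When the algorithm names a vector $v\notin V$, the image of its component orthogonal to $V$ has a uniformly random direction in $(UV)^\perp$. We generate that direction by projecting an unused column of $\Gamma$ onto $(UV)^\perp$. To answer a query $v$, we reveal the preimage of the known vector $(\Lambda-I)Uv$; this preimage is $Av$.

Thus naming a vector enlarges $UV$ by at most a column of $\Gamma$, and answering a query enlarges it by at most a vector of $\Lambda UV$. By induction, the point $x$ reported after $t-1$ products satisfies

$$Ux=\sum_{l=1}^{2N}p_l(\Lambda)\Gamma e_l\qquad\text{for some polynomials with }\deg p_l<t.$$

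**Concentration.** For $n\ge k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+a$ of $\sqrt n$, except with probability at most $2e^{-a^2/2}$ [8, Theorem II.13].

Apply this with $a=\frac7{30}\sqrt{d_i}$ to the block $\Gamma_i$ of rows belonging to $\nu_i$. Since $\sqrt{2N}\le\sqrt{d_i}/10$, the singular values of every $\Gamma_i$ lie in $[\frac23\sqrt{d_i},\frac43\sqrt{d_i}]$, except with probability at most $2(N+1)e^{-5.44N}\le e^{-4N}$.

Assume this event, which does not depend on $t$ or on the polynomials. The $i$th block of $Ux$ is $\Gamma_i\,(p_l(\nu_i))_{l\le2N}$. Applying (21) to each $p_l$ gives

$$\begin{aligned}(Ux)^T\Lambda(Ux)&\ge\tfrac49(0.995)\,d\sum_{l,i}\pi_i\nu_i\,p_l(\nu_i)^2\\&\ge\tfrac49(0.995)\,d\cdot2\bar\epsilon_t\sum_{l,i}\pi_i\,p_l(\nu_i)^2\\&\ge\frac{0.995}{4(1.005)}\cdot2\bar\epsilon_t\|x\|^2\ \ge\ \tfrac25\bar\epsilon_t\|x\|^2.\end{aligned}$$

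By (22), the normalized error is at least $\bar\epsilon_t/5$, simultaneously for all $t\le N$. ∎
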